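# Necessary and Sufficient Conditions on Augmenting Functions for Nonconvex Optimization Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which augmenting functions $\sigma$ on $\mathbb R^m$ close the duality gap in the two augmented dual problems of Nedić, Ozdaglar, and Rubinov. These are built from the terms $r\sigma(u)+\mu'u$ and $\sigma(ru)/r+\mu'u$. Consider all problems whose perturbation function is finite and lower semicontinuous at 0 and whose epigraph does not recede vertically downward. For arbitrary $\sigma$, the gap vanishes on this class if and only if $\sigma^{**}(u)+\sigma^{**}(-u)$ is positive away from the origin (first dual) or superlinear (second dual). For $\sigma$ convex along rays and bounded near the origin, we also characterize when the recession condition can be replaced by dual feasibility. For the second dual, the criterion is a doubling inequality. The modified barrier functions satisfy it, but some convex superlinear functions do not.

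**Key words:** Augmenting functions, abstract convexity, duality gap, convex hull, modified barrier functions.

## 1 Introduction

A nonconvex perturbation function need not be approximated at the origin by its affine minorants, and the ordinary Lagrangian then leaves a duality gap. Rockafellar [13] showed that adding a quadratic term removes the gap under lower semicontinuity and a growth condition. More general nonnegative augmenting functions were studied by Rockafellar and Wets [14], Huang and Yang [7], and Rubinov, Huang, and Yang [16]. The natural language for these results is abstract convexity (see Balder [1], Dolecki and Kurcyusz [5], Rubinov [15], Burachik and Rubinov [4], and Burachik, Iusem, and Melo [3]).

Nedić, Ozdaglar, and Rubinov [9] admitted nonconvex augmenting functions $\sigma$ that may be unbounded from below, extending the work on convex $\sigma$ in [8]. They used two scalings, $r\sigma(u)$ and $\sigma(ru)/r$, which we call *linear* and *nonlinear*. Their duality theorem [9, Proposition 5] assumes that the perturbation function $p$ is nonincreasing, is finite and lower semicontinuous at 0, and satisfies $(0,-1)\notin(\operatorname{epi}p)^\infty$. It gives zero duality gap for three classes of augmenting functions. For the class that is unbounded from below, it needs a second recession condition on $p$, which excludes even constant functions.

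The closest later results are those of Wang, Yang, and Yang [18] and Dolgopolik [6]. The former characterize zero duality gap when the increment of the augmenting term with respect to the penalty parameter has a generalized peak at zero. The latter derives a formula for the optimal dual value from axioms on the growth of the augmenting term at a fixed multiplier. For the sharp Lagrangian, Peng, Kasimbeyli, Flores-Bazán, and Yao [10] study strong duality with dual attainment. These works fix sufficient hypotheses on the augmenting term and then characterize the problems that have no gap. To our knowledge, exact conditions on $\sigma$ itself have not been given.

We give such conditions in finite dimensions, for the two dual problems of [9]. Write $\omega(u)=\sigma^{**}(u)+\sigma^{**}(-u)$.

1. For an arbitrary augmenting function, the conclusion of [9, Proposition 5] holds on the class of perturbation functions just described if and only if $\omega$ is positive away from 0 (linear scaling) or superlinear (nonlinear scaling). Monotonicity of $p$ can then be dropped, and the second recession condition is not needed.

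2. For $\sigma$ convex along rays and bounded near 0, we characterize when every problem with finite optimal value and a feasible dual has dual value equal to the lower limit of $p$ at 0. No recession or boundedness condition on $p$ remains. For the linear scaling, the criterion is again positivity of $\omega$. For the nonlinear scaling, it is a lower bound on $\sigma(2u)-2\sigma(u)$.

The second result covers the logarithmic modified barrier, for which one of the axioms of [6] fails. Both results depend on allowing the multiplier to move together with the penalty parameter.

Section 2 fixes notation. Section 3 proves the characterizations as statements about abstract convexity. Section 4 turns them into duality results, and Section 5 concludes.

## 2 Notation, Terminology, and Basics

We write $u'v$ for the inner product on $\mathbb R^m$ and $\|u\|=\sum_i|u_i|$. The coordinate vectors are $e_i$, and $\mathbf 1=\sum_ie_i$. Inequalities between vectors, and the positive and negative parts $u^+$ and $u^-$, are taken coordinatewise. The recession cone $C^\infty$ of a set $C$ consists of all limits of sequences $\lambda_kz_k$ with $z_k\in C$, $\lambda_k\ge0$, and $\lambda_k\to0$.

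The Fenchel conjugate of $\phi$ is $\phi^*(y)=\sup_u\{y'u-\phi(u)\}$. The biconjugate $\phi^{**}$ is the supremum of the affine minorants of $\phi$.

**Definition 1** An *augmenting function* is a function $\sigma:\mathbb R^m\to(-\infty,\infty]$ with $\sigma(0)=0$ and $\sigma\not\equiv0$. For $r>0$, put $\sigma_r(u)=\sigma(ru)/r$. We write $a_r=r\sigma$ in the *linear scaling* and $a_r=\sigma_r$ in the *nonlinear scaling*.

For a given scaling, the *elementary functions* are
$$h(u)=-a_r(u)-\mu'u+c,\qquad r>0,\ \mu\in\mathbb R^m,\ c\in\mathbb R.$$
These are the functions that generate the dual problems in [9, Section 4].

Throughout, $p:\mathbb R^m\to[-\infty,\infty]$ is a function with **$p(0)$ finite**. We set
$$\underline p(0)=\sup_{\delta>0}\inf_{\|u\|\le\delta}p(u),$$
so that $p$ is lower semicontinuous at 0 exactly when $\underline p(0)=p(0)$.

**Definition 2** The function $p$ is *abstract convex at* 0 if $p(0)$ is the supremum of $h(0)$ over all elementary functions $h\le p$.

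Define
$$q(r,\mu)=\inf_{u\in\operatorname{dom}a_r}\{p(u)+a_r(u)+\mu'u\},\qquad q^*=\sup_{r>0,\ \mu\in\mathbb R^m}q(r,\mu).\tag{1}$$
An elementary function minorizes $p$ exactly when $c\le q(r,\mu)$. Hence $q^*\le p(0)$, with equality if and only if $p$ is abstract convex at 0. Also, $q^*>-\infty$ if and only if $p$ has an elementary minorant. Adding a linear function to $p$ does not change $q^*$.

## 3 Main Results

We begin with the hypothesis of [9, Assumption 1], with monotonicity omitted.

**Assumption F** The function $p$ is lower semicontinuous at 0, and $(0,-1)\notin(\operatorname{epi}p)^\infty$.

**Lemma 1** Under Assumption F, for every $\epsilon>0$ there is $L>0$ such that $p(u)\ge p(0)-\epsilon-L\|u\|$ for all $u$.

**Proof.** Otherwise there are points $u_k$ with $p(u_k)<w_k:=p(0)-\epsilon-k\|u_k\|$. If $k\|u_k\|$ has a bounded subsequence, then $u_k\to0$ along it, which contradicts lower semicontinuity. Therefore $\lambda_k=1/(k\|u_k\|)\to0$. But $(u_k,w_k)\in\operatorname{epi}p$ and $\lambda_k(u_k,w_k)\to(0,-1)$, a contradiction. **Q.E.D.**

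### 3.1 General Augmenting Functions

In this subsection $\sigma$ is subject only to Definition 1. Let
$$\omega(u)=\sigma^{**}(u)+\sigma^{**}(-u).\tag{2}$$
If $\sigma$ has no affine minorant, then $\omega\equiv-\infty$. Otherwise $\omega$ is closed, proper, convex, and even, and
$$-\infty<\omega(0)=\min\omega\le0.$$

**Assumption P** (*Positivity*) We have $\omega(u)>0$ for all $u\ne0$.

**Assumption S** (*Superlinearity*) We have $\omega(tu)/t\to\infty$ as $t\to\infty$, for all $u\neq0$.

The following examples illustrate these conditions.

- Every closed convex $\sigma$ that is strictly convex on its domain satisfies Assumption P, whatever its sign.
- The function $\|u^-\|^2$ satisfies both assumptions. It vanishes on $\mathbb R^m_+$, so it belongs to none of the classes in [9].
- The function $\|u\|$ satisfies Assumption P but not Assumption S.
- The convex hull in (2) is essential. Let $\sigma$ be the squared Euclidean distance to the union of three rays from the origin of $\mathbb R^2$ at mutual angles of $120^\circ$. Then $\sigma(u)+\sigma(-u)$ is positive away from 0 and grows quadratically, but $\omega\equiv0$.

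The next lemma converts a bound on an even part into a bound on the function itself. It is a functional analogue of the classical fact that a convex set which is wide in every direction contains a large ball (Steinhagen [17]).

**Lemma 2** Let $\phi$ be closed, proper, and convex, with $\phi(0)\le0$. Suppose that $L,\epsilon>0$ and
$$\phi(u)+\phi(-u)\ge L\|u\|-\epsilon\qquad\text{for all }u.$$
Then there is $\mu\in\mathbb R^m$ such that
$$\phi(u)+\mu'u\ge\frac{L}{4m}\|u\|-2\epsilon\qquad\text{for all }u.$$

**Proof.** Since $\phi(0)\le0$, we have $\phi^*\ge0$. The function
$$g(z)=\inf\{\phi^*(a)+\phi^*(b)\mid a-b=z\}$$
is proper and convex, and $g^*(u)=\phi(u)+\phi(-u)$. By hypothesis, $g^{**}(z)\le\epsilon$ whenever $\max_i|z_i|\le L$.

The domains of a proper convex function and of its closure have the same interior, and the two functions agree there [12, Theorem 7.4 and Corollary 7.4.1]. Thus $g(Le_i/2)\le\epsilon$ for each $i$. Choose $a^i,b^i$ with $a^i-b^i=Le_i/2$ and $\phi^*(a^i),\phi^*(b^i)\le2\epsilon$. Then
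$$\phi(u)\ge\max\{u'a^i,u'b^i\}-2\epsilon=\tfrac12u'(a^i+b^i)+\tfrac L4|u_i|-2\epsilon.$$
Averaging over $i$ gives the result. **Q.E.D.**

**Proposition 1** Let $\sigma$ be any augmenting function, and fix a scaling. The following are equivalent:

(a) Assumption P holds (linear scaling), or Assumption S holds (nonlinear scaling).

(b) For all $L,\epsilon>0$ there are $r>0$ and $\mu\in\mathbb R^m$ such that
$$a_r(u)+\mu'u\ge L\|u\|-\epsilon\qquad\text{for all }u.\tag{3}$$

(c) Every function $p$ satisfying Assumption F is abstract convex at 0.

(d) For every $L>0$, the nonincreasing function $p_L(u)=-L\|u^+\|$ is abstract convex at 0.

**Proof.** Put $\omega_r(u)=a_r^{**}(u)+a_r^{**}(-u)$. This equals $r\omega(u)$ in the linear scaling and $\omega(ru)/r$ in the nonlinear scaling.

(a)⇒(b). By Lemma 2 applied to $\phi=a_r^{**}\le a_r$, it suffices to find, for any $L,\epsilon>0$, some $r>0$ with
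$$\omega_r(u)\ge L\|u\|-\epsilon\qquad\text{for all }u.\tag{4}$$

*Case 1: Linear scaling, $\omega(0)=0$.* Let $\delta=\epsilon/L$. By lower semicontinuity, there is a real $c>0$ such that $\omega\ge c$ on the sphere $\|u\|=\delta$. Convexity gives $\omega(u)\ge c\|u\|/\delta$ for $\|u\|\ge\delta$, and $\omega\ge0$ everywhere. So (4) holds with $r=\epsilon/c$.

*Case 2: Linear scaling, $\omega(0)<0$.* If $\omega(u)$ were finite for some $u\ne0$, convexity would give $\omega(tu)<0$ for small $t>0$. Hence $\omega=\infty$ away from 0, and (4) holds for small $r$.

*Case 3: Nonlinear scaling.* The sets
$$\{d\mid \|d\|=1,\ \omega(td)-\omega(0)\le Lt\},\qquad t>0,$$
are compact. They decrease with $t$ by convexity, and their intersection is empty by Assumption S. So the set is empty for some $t=t_0$. It follows that $\omega(v)\ge\omega(0)+L(\|v\|-t_0)$ for all $v$. Therefore
$$\omega_r(u)\ge L\|u\|-\frac{Lt_0-\omega(0)}r,$$
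and (4) holds for large $r$.

(b)⇒(c). This is the usual argument with needle-shaped minorants (cf. [1], [5]). Adding (3) to the inequality of Lemma 1 gives $q(r,\mu)\ge p(0)-2\epsilon$.

(c)⇒(d). The function $p_L$ is Lipschitz continuous, so it satisfies Assumption F.

(d)⇒(a). For any $L,\epsilon>0$ there are $r,\mu$ with
$$a_r(u)\ge L\|u^+\|-\mu'u-\epsilon\qquad\text{for all }u.$$
The right side is finite and convex, so it also minorizes $a_r^{**}$. Adding the resulting inequalities at $u$ and $-u$ gives $\omega_r(u)\ge L\|u\|-2\epsilon$.

In the linear scaling, fix $u\ne0$ and take $\epsilon<L\|u\|/2$ to get $\omega(u)>0$. In the nonlinear scaling, we have $\omega(v)\ge L\|v\|-2\epsilon r$ for all $v$. Thus $\liminf_{t\to\infty}\omega(tu)/t\ge L\|u\|$ for every $L$. **Q.E.D.**

We now locate the three classes of [9]. The nonnegative class [9, Assumption 2] satisfies Assumption P, by [9, Proposition 1] and the implication (d)⇒(a). The bounded-below class [9, Assumption 3] is contained in the unbounded class [9, Assumption 4], whose definition is the hypothesis of the next lemma.

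**Lemma 3** Suppose that, whenever $x_k\to\bar x$ and $\lambda_k\to\infty$, the following hold:

(i) If $\limsup_k\sigma(\lambda_kx_k)/\lambda_k<\infty$, then $\bar x\le0$.

(ii) If $\bar x\le0$, then $\liminf_k\sigma(\lambda_kx_k)/\lambda_k\ge0$.

Then Assumption S holds.

**Proof.** We claim that $\sigma^*(y)<\infty$ whenever all components of $y$ are positive. If not, choose $v_k$ with $s_k=y'v_k-\sigma(v_k)\to\infty$. Put $\lambda_k=\|v_k\|+s_k$ and $x_k=v_k/\lambda_k$. Along a subsequence, $x_k\to\bar x$ with $\|\bar x\|\le1$, and
$$\frac{\sigma(\lambda_kx_k)}{\lambda_k}=y'x_k+\|x_k\|-1\to y'\bar x+\|\bar x\|-1.$$
By (i), $\bar x\le0$. The limit is then negative, whether or not $\bar x=0$. This contradicts (ii) and proves the claim.

For any $y,z$ with positive components, we now have
$$\omega(v)\ge(y-z)'v-\sigma^*(y)-\sigma^*(z)\qquad\text{for all }v.$$
Since $y-z$ can be any vector, Assumption S follows. **Q.E.D.**

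### 3.2 Removing the Recession Condition

An abstract convex function must have an elementary minorant. We next give conditions under which this necessary requirement can replace the recession condition. For the nonlinear scaling, we double $r$ repeatedly and add a fixed vector to $\mu$ at each step.

**Lemma 4** Consider the nonlinear scaling, and let $\sigma$ be bounded from below near 0. Suppose that
$$\sigma_2(u)+\xi'u\ge\sigma(u)+\gamma(u)-K\qquad\text{for all }u,\tag{5}$$
where $\xi\in\mathbb R^m$, $K\ge0$, and $\gamma:\mathbb R^m\to[0,\infty)$ is positively homogeneous. Put $\pi_N(u)=\sigma_{2^N}(u)+N\xi'u$.

(a) For integers $0\le J\le N$,
$$\pi_N\ge\pi_J+(N-J)\gamma-2^{1-J}K.\tag{6}$$

(b) Suppose also that $u_k\to0$ whenever $N_k\to\infty$, $u_k\in\operatorname{dom}\pi_{N_k}$, and $\pi_{N_k}(u_k)-\sigma(u_k)$ is bounded from above. Then, for every $p$ and $\mu_0$ with $q(1,\mu_0)>-\infty$,
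$$\liminf_{N\to\infty}q(2^N,\mu_0+N\xi)\ge\underline p(0).$$

**Proof.** (a) Evaluate (5) at $2^ju$ and divide by $2^j$. This gives $\pi_{j+1}\ge\pi_j+\gamma-2^{-j}K$, and (6) follows by induction. In particular, $\operatorname{dom}\pi_N\subset\operatorname{dom}\sigma$.

(b) If the conclusion fails, there are a real $\alpha<\underline p(0)$, integers $N_k\to\infty$, and points $u_k\in\operatorname{dom}\pi_{N_k}$ with
$$p(u_k)+\mu_0'u_k+\pi_{N_k}(u_k)<\alpha.$$
On the other hand, $p(u_k)+\mu_0'u_k+\sigma(u_k)\ge q(1,\mu_0)$. Subtracting shows that $\pi_{N_k}(u_k)-\sigma(u_k)$ is bounded from above, so $u_k\to0$.

Let $\sigma\ge-M$ near 0. For each fixed $J$, inequality (6) gives
$$\liminf_k\pi_{N_k}(u_k)\ge\liminf_k\pi_J(u_k)-2^{1-J}K\ge-2^{-J}(M+2K).$$
Letting $J\to\infty$, we obtain $\liminf_k\pi_{N_k}(u_k)\ge0$. Hence $\limsup_kp(u_k)\le\alpha<\underline p(0)$, which is impossible because $u_k\to0$. **Q.E.D.**

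**Proposition 2** Let $q^*>-\infty$. Then $q^*\ge\underline p(0)$ in each of the following cases:

(a) The scaling is linear, and $\sigma$ is lower semicontinuous at 0 and satisfies Assumption P.

(b) The scaling is nonlinear, $\sigma$ is bounded from below near 0, and (5) holds with $\gamma(u)=c\|u\|$ for some $c>0$.

**Proof.** Choose $(r_0,\mu_0)$ with $q(r_0,\mu_0)>-\infty$.

(a) Let $\alpha<\underline p(0)$ be real. On $\operatorname{dom}\sigma$, the function $p(u)+r_0\sigma(u)+\mu_0'u$ is bounded from below, and it is at least $\alpha$ near 0. It is therefore at least $\alpha-L\|u\|$ for some $L>0$. Adding (3) gives $q(r_0+r,\mu_0+\mu)\ge\alpha-\epsilon$.

(b) Replacing $\sigma$ by $\sigma_{r_0}$ preserves the hypotheses and the family of elementary functions, so we may take $r_0=1$. By (6), $\pi_N(u)\ge\sigma(u)+Nc\|u\|-2K$. Thus Lemma 4(b) applies. **Q.E.D.**

### 3.3 Augmenting Functions Convex Along Rays

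For the following class we can give necessary and sufficient conditions.

**Assumption R** For every $u$, the function $t\mapsto\sigma(tu)$ is convex on $[0,\infty)$. Moreover, there are $\eta,M>0$ such that $|\sigma(u)|\le M$ for $\|u\|\le\eta$.

Convexity along rays is a familiar notion in abstract convexity [15]. Assumption R holds for convex functions that are finite near 0. It also holds for sums of continuous nonnegative functions that are positively homogeneous of degrees at least 1. It therefore covers every example listed in [9], including the nonconvex ones.

Under Assumption R, the ratio $\sigma(tu)/t$ is nondecreasing in $t>0$. In particular,
$$\sigma(u)\le M\|u\|/\eta\qquad\text{for }\|u\|\le\eta.\tag{7}$$
Define
$$\Delta(u)=\sigma(2u)-2\sigma(u)\ge0,$$
with $\Delta(u)=\infty$ if $\sigma(2u)=\infty$. Let $\Lambda$ be the set of *directions of at most linear growth*. These are the unit vectors $d$ for which some sequence $\{v_k\}$ satisfies
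$$\|v_k\|\to\infty,\qquad \frac{v_k}{\|v_k\|}\to d,\qquad\sup_k\frac{\sigma(v_k)}{\|v_k\|}<\infty.$$

**Assumption D** (*Doubling*) There is $\nu\in\mathbb R^m$ such that
$$\inf_u\{\Delta(u)+\nu'u\}>-\infty\qquad\text{and}\qquad\nu'd>0\quad\text{for all }d\in\Lambda.$$

If $\Lambda$ is empty, one can take $\nu=0$. For the nonconvex function $\sigma(u)=\big(\sum_i(u_i^+)^s\big)^{\beta/s}$ with $0<s<1<\beta$ and $m\ge2$, one can take $\nu=-\mathbf 1$. Indeed, here $\Delta=(2^\beta-2)\sigma$ and $\Lambda\subset\mathbb R^m_-$.

**Lemma 5** Under Assumption R, if $r\ge1$ and $\sigma(2ru)<\infty$, then
$$\sigma_r(u)-\sigma(u)\le\Delta(ru).\tag{8}$$

**Proof.** Put $\varphi(t)=\sigma(tu)$. Comparing slopes on $[1,r]$ and $[r,2r]$ gives
$$\varphi(r)-\varphi(1)\le(1-1/r)\big(\varphi(2r)-\varphi(r)\big).$$
Subtracting $(1-1/r)\varphi(r)$ from both sides yields $\sigma_r(u)-\sigma(u)\le(1-1/r)\Delta(ru)$. **Q.E.D.**

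Necessity will be tested on the functions
$$p_{C,\delta}=-\sigma-\kappa_{C,\delta},\qquad\kappa_{C,\delta}(u)=C\min\{1,\|u\|/\delta\},\qquad C>0,\ 0<\delta\le\eta.\tag{9}$$

**Proposition 3** Let $\sigma$ satisfy Assumption R, and fix a scaling. The following are equivalent:

(a) Assumption P holds (linear scaling), or Assumption D holds (nonlinear scaling).

(b) For every $p$, either $q^*=-\infty$ or $q^*=\underline p(0)$.

(c) Every $p$ that is lower semicontinuous at 0 and has an elementary minorant is abstract convex at 0.

(d) Every function (9) is abstract convex at 0.

**Proof.** The implication (b)⇒(c) is immediate. Each function (9) vanishes at 0, is lower semicontinuous there by (7), and satisfies $q(1,0)\ge-C$. So (c)⇒(d). Inequality (7) also gives $q^*\le\underline p(0)$ for every $p$. It remains to prove the reverse inequality under (a) when $q^*>-\infty$, and to prove (d)⇒(a).

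*Linear scaling, (a)⇒(b).* The function $\omega$ is finite near 0, so Case 2 in the proof of Proposition 1 cannot occur. Thus $\sigma^{**}(0)=0$. Since $\sigma\ge\sigma^{**}$, the function $\sigma$ is lower semicontinuous at 0, and Proposition 2(a) applies.

*Linear scaling, (d)⇒(a).* Take $C=M+2$ and any $\delta\in(0,\eta]$. There are $r>0$ and $\mu$ such that
$$\chi(u):=(r-1)\sigma(u)+\mu'u\ge\kappa_{C,\delta}(u)-1\qquad\text{on }\operatorname{dom}\sigma.$$
Adding these inequalities at $\pm\delta e_1$ gives
$$(r-1)\big(\sigma(\delta e_1)+\sigma(-\delta e_1)\big)\ge2M+2,$$
which forces $r>1$. Hence $\chi$ is convex along rays. We have $\chi(0)=0$, $\chi\ge-1$ everywhere, and $\chi\ge C-1$ on the sphere $\|u\|=\delta$. Consequently,
$$\chi(u)\ge(C-1)\|u\|/\delta-C\qquad\text{for all }u.$$
Passing to biconjugates and adding the inequalities at $\pm u$, we get
$$(r-1)\omega(u)\ge2(C-1)\|u\|/\delta-2C.$$
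The right side is positive for $\|u\|>2\delta$. Since $\delta$ can be arbitrarily small, Assumption P holds.

*Nonlinear scaling, (a)⇒(b).* Let $q(r_0,\mu_0)>-\infty$. Replacing $\sigma$ by $\sigma_{r_0}$ preserves Assumptions R and D, so we may take $r_0=1$.

Choose $K\ge0$ with $\Delta(u)+\nu'u\ge-K$ for all $u$, and put $\xi=\nu/4$. Since $\Delta(u)\ge\max\{0,-\nu'u-K\}$, we have
$$\tfrac12\Delta(u)+\xi'u\ge|\xi'u|-K.$$
Thus (5) holds with $\gamma(u)=|\xi'u|$. We verify the hypothesis of Lemma 4(b).

Let $N_k\to\infty$ with $N_k\ge1$, and let $u_k\in\operatorname{dom}\pi_{N_k}$ be such that $\pi_{N_k}(u_k)-\sigma(u_k)$ is bounded from above. By (6), the sequence $N_k|\xi'u_k|$ is bounded. So there is $B\ge0$ with
$$\sigma_{2^{N_k}}(u_k)-\sigma(u_k)\le B\qquad\text{for all }k.$$
Monotonicity of $\sigma_r$ in $r$ then gives $\Delta(u_k)\le2B$.

Suppose that $u_k\not\to0$. After passing to a subsequence, we have $\|u_k\|\ge\delta>0$ and $d_k=u_k/\|u_k\|\to d$. Since $\xi'u_k\to0$, it follows that $\nu'd=0$. We claim that
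$$\frac{\sigma(u_k)}{\|u_k\|}\le\frac{M+2B}{\eta}.$$
If $\|u_k\|\le\eta$, this follows from (7). Otherwise it follows from (8) with $u=\eta d_k$ and $r=\|u_k\|/\eta$. The vectors $v_k=2^{N_k}u_k$ therefore satisfy $\|v_k\|\to\infty$ and
$$\frac{\sigma(v_k)}{\|v_k\|}=\frac{\sigma_{2^{N_k}}(u_k)}{\|u_k\|}\le\frac{M+2B}\eta+\frac B\delta.$$
So $d\in\Lambda$, which contradicts $\nu'd=0$. Lemma 4(b) now gives $q^*\ge\underline p(0)$.

*Nonlinear scaling, (d)⇒(a).* Consider the set
$$T=\Big\{\nu\ \Big|\ \inf_u\{\Delta(u)+\nu'u\}>-\infty\Big\}.$$
It is convex and contains 0. The function $q(r,\mu)$ is nondecreasing in $r$. Hence, for every $C>0$, statement (d) provides $r_C\ge1$ and $\mu_C$ with
$$\sigma_{r_C}(u)+\mu_C'u\ge\sigma(u)+\kappa_{C,\eta}(u)-1\qquad\text{for all }u.\tag{10}$$
Taking $u=v/r_C$ and using (8), we obtain $\Delta(v)+\mu_C'v/r_C\ge-1$ for all $v$. Thus $\mu_C/r_C\in T$.

Fix $d\in\Lambda$. Choose $v_k$ with $\|v_k\|\to\infty$, $d_k=v_k/\|v_k\|\to d$, and $\sigma(v_k)\le B\|v_k\|$. For each fixed $r$, monotonicity of the radial ratios gives
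$$\sigma_r(\eta d_k)\le\eta B\qquad\text{for all large }k.$$
We use this bound twice.

First, let $\nu\in T$. Then (5) holds with $\xi=\nu/2$, $\gamma=0$, and some $K$. Evaluate (6) with $J=0$ at $\eta d_k$, and let $k\to\infty$. This yields
$$\eta B+\tfrac12N\eta\,\nu'd\ge-M-2K\qquad\text{for all }N.$$
Hence $\nu'd\ge0$ for every $\nu\in T$.

Second, evaluating (10) at $\eta d_k$ and letting $k\to\infty$ yields
$$\eta B+\eta\,\mu_C'd\ge C-M-1.$$
For large $C$, the vector $\mu_C/r_C\in T$ thus has a positive inner product with $d$.

Finally, choose $\nu^1,\dots,\nu^s\in T$ that span the linear hull of $T$, and let $\nu\in T$ be their average. For each $d\in\Lambda$, the numbers $d'\nu^j$ are nonnegative and not all zero. So $\nu'd>0$, and Assumption D holds. **Q.E.D.**

For separable functions, the criteria become scalar conditions.

**Corollary 1** Let $\sigma(u)=\sum_i\theta(u_i)$ be an augmenting function, where $\theta$ is closed, convex, nondecreasing, and finite near 0. Then Assumption S holds if and only if $\theta(t)/t\to\infty$ as $t\to\infty$. Assumption D holds if and only if
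$$\liminf_{t\to\infty}\frac{\theta(2t)-2\theta(t)}t>0,\tag{11}$$
where the numerator is $\infty$ if $\theta(2t)=\infty$.

**Proof.** The first statement follows from $\omega(u)=\sum_i\big(\theta(u_i)+\theta(-u_i)\big)$. Each term is nonnegative, and $\theta(-t)/t$ is bounded for $t\ge1$.

For the second statement, note that $-e_i\in\Lambda$. Assumption D therefore forces $\nu_i<0$, and the bound $\Delta(te_i)\ge-\nu_it-K$ gives (11).

Conversely, (11) gives constants $c>0$ and $K$ such that $\theta(2t)-2\theta(t)\ge ct^+-K$ for all real $t$. Iterating yields $2^{-N}\theta(2^N)\ge\theta(1)+cN/2-K$, so $\theta(t)/t\to\infty$. Since $\theta$ has an affine minorant, it follows that $\Lambda\subset\mathbb R^m_-$. Thus $\nu=-c\mathbf 1$ satisfies Assumption D. **Q.E.D.**

Condition (11) holds for $e^t-1$, for the logarithmic and hyperbolic modified barriers of Polyak [11], and for the quadratic-logarithmic function of Ben-Tal and Zibulevsky [2]. The proof also shows that (11) implies (5) with $\xi=-c\mathbf 1/4$ and $\gamma(u)=c\|u\|/4$. So Proposition 2(b) still applies after any bounded function vanishing at 0 is added to $\sigma$.

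**Example 1** Assumption S does not imply Assumption D. For $\alpha>0$, let
$$\theta(t)=\int_0^{t^+}\log^\alpha(1+s)\,ds.$$
The resulting $\sigma$ satisfies Assumption S and belongs to the bounded-below class of [9]. As $t\to\infty$,
$$\theta(2t)-2\theta(t)=2\int_0^t\big[\log^\alpha(1+2s)-\log^\alpha(1+s)\big]ds\sim2\alpha(\log2)\,t\log^{\alpha-1}t.$$
Hence Assumption D holds exactly when $\alpha\ge1$. In this family, dual feasibility can replace the recession condition precisely from growth $t\log t$ onward.

**Example 2** Convexity along rays cannot be omitted from Proposition 3. Let $m=1$. Put $\sigma(u)=|u|$ for $|u|<1$, and $\sigma(u)=k|u|$ for $k!\le|u|<(k+1)!$, $k\ge1$. Then $\Delta\ge0$ and $\Lambda$ is empty, so Assumption D holds with $\nu=0$. However, for any $r>0$ and all large $k$, we have $\sigma_r(\pm k!)\le\sigma(\pm k!)$. The continuous-at-0 function $p(u)=-\sigma(u)-\min\{1,|u|\}$ therefore has $q^*=-1<p(0)$ in the nonlinear scaling.

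## 4 Application to Constrained Optimization Duality

Consider the problem
$$\min\ f_0(x)\qquad\text{s.t.}\quad x\in X,\quad f(x)\in Q,\tag{12}$$
where $X\subset\mathbb R^n$, $f_0:X\to(-\infty,\infty]$, $f:X\to\mathbb R^m$, and $Q$ is a closed convex cone. We assume that its optimal value $f^*$ is finite. The choice $Q=\mathbb R^m_-$ gives the inequality constraints of [9], and $Q=\{0\}$ gives equality constraints.

A *dualizing parametrization* is a function $\bar f:X\times\mathbb R^m\to(-\infty,\infty]$ such that $\bar f(x,0)$ equals $f_0(x)$ for feasible $x$ and $\infty$ otherwise. The *standard* one equals $f_0(x)$ when $f(x)-u\in Q$ and $\infty$ otherwise. The perturbation function $p(u)=\inf_{x\in X}\bar f(x,u)$ satisfies $p(0)=f^*$.

The augmented Lagrangian is
$$l(x,r,\mu)=\inf_u\{\bar f(x,u)+a_r(u)+\mu'u\}.$$
Interchanging infima shows that the dual function $\inf_{x\in X}l(x,r,\mu)$ is the function $q$ of (1). So $q^*$ is the optimal dual value. We call the dual *feasible* if $q^*>-\infty$.

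**Proposition 4** *(Necessary and Sufficient Conditions for Zero Duality Gap)* Let $\sigma$ be an augmenting function on $\mathbb R^m$, and fix a scaling.

(a) We have $q^*=f^*$ for every problem (12) and parametrization whose perturbation function satisfies Assumption F if and only if $\sigma$ satisfies Assumption P (linear scaling) or Assumption S (nonlinear scaling). If this condition fails, then for some $L>0$ there is a duality gap in the problem
$$\min\ -L\|x^+\|\qquad\text{s.t.}\quad x\le0,$$
with the standard parametrization.

(b) Let $\sigma$ satisfy Assumption R. We have $q^*=\underline p(0)$ for every problem (12) and parametrization with a feasible dual if and only if $\sigma$ satisfies Assumption P (linear scaling) or Assumption D (nonlinear scaling). In that case, there is zero duality gap exactly when the dual is feasible and $p$ is lower semicontinuous at 0.

(c) Let $\sigma$ satisfy Assumption R but not the condition in (b). Then some equality constrained problem with the standard parametrization has $p$ lower semicontinuous at 0 and $-\infty<q^*<f^*$. If $\sigma$ is nondecreasing, there is also such a problem with inequality constraints.

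**Proof.** Part (a) follows from Proposition 1, because the displayed problem has perturbation function $p_L$. Sufficiency in (b) follows from Proposition 3, and necessity follows from (c).

To prove (c), use Proposition 3 to choose a function $p_{C,\delta}$ that is not abstract convex at 0. Let
$$X=\operatorname{dom}\sigma,\qquad f(x)=x,\qquad f_0(x)=p_{C,\delta}(x)-(C/\delta)\mathbf 1'x.$$
With $Q=\{0\}$, the perturbation function equals $f_0$ on $X$. If $\sigma$ is nondecreasing, then $f_0$ is nonincreasing on $X$, since $\kappa_{C,\delta}$ has Lipschitz constant $C/\delta$. In that case the same equality holds with $Q=\mathbb R^m_-$.

The set $X$ is a neighborhood of 0, so $p$ is lower semicontinuous there. Also, $q^*$ depends only on the values of $p$ on $X$. This is clear in the linear scaling. In the nonlinear scaling, it suffices to consider $r\ge1$, for which $\operatorname{dom}\sigma_r\subset X$. The linear term in $f_0$ does not affect $q^*$, so $-C\le q^*<0=f^*$. **Q.E.D.**

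By Lemma 3 and the discussion before it, part (a) contains all three cases of [9, Proposition 5]. It uses neither monotonicity of $p$ nor the second recession condition [9, Assumption 5].

The multiplier is essential for this improvement. Take the nonlinear scaling and the logarithmic barrier $\theta(t)=-\log(1-t)$ for $t<1$. For $p\equiv0$ we have $q(r,0)=-\infty$ for every $r$, so the second recession condition cannot simply be deleted from the multiplier-free result [9, Proposition 3]. For the same reason, the inequality-constraint term $\inf_{u\ge y}\{\sigma_r(u)+\mu'u\}$ is unbounded from below over $y\le0$ when $\mu=0$. It therefore violates axiom (A13) of [6] (see [6, Lemma 1]). Part (b) nevertheless gives the dual value for this barrier, with no boundedness assumption on the objective, the constraints, or $X$.

## 5 Conclusions

For the two augmented dual problems of [9], we have characterized all augmenting functions that give zero duality gap under lower semicontinuity and the vertical recession condition. The answer depends only on the even part of the closed convex hull of $\sigma$.

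For augmenting functions that are convex along rays and bounded near 0, we have also characterized when dual feasibility can replace the recession condition. The linear scaling needs nothing further. The nonlinear scaling needs the doubling condition, which superlinearity does not imply. Outside this class, we have only the sufficient conditions of Proposition 2. Our arguments are finite dimensional and concern these two couplings, so they do not replace the broader frameworks of [6] and [18] in other settings.
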